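\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=cyan,linkcolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\reals}{\mathbf{R}}
\newcommand{\opF}{\mathbf{F}}
\newcommand{\opG}{\mathbf{G}}
\newcommand{\opM}{\mathbf{M}}
\newcommand{\opT}{\mathbf{T}}
\newcommand{\opW}{\mathbf{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\barc}{bar}

\title{An Elementary Convergence Analysis\\ of Linear-System-Free ADMM}
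\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Baicev, Park, McInerney, and Stellato for linear-system-free ADMM.
The theorem states that, on a convex quadratic program with polyhedral constraints, the fixed-point residual is sharp and restarted Halpern iteration converges linearly.
Existing proofs obtain sharpness from the error bounds of Robinson or Hoffman.
Ours uses only linear equations and one minimization over a compact set: a step toward a common zero of all active affine pieces shrinks the residual in proportion to its length.
The same lemma gives the companion theorem on infeasible problems, without duality theory or the Frank--Wolfe theorem.
Both theorems keep their original hypotheses and conclusions, and the convergence of the infeasibility certificates extends to arbitrary restart rules.
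\end{abstract}

\section{Introduction}

This paper concerns a first-order method for the quadratic program
\begin{equation}\label{qp}
\begin{array}{ll}
\textnormal{minimize} & (1/2)x^TPx+q^Tx\\
\textnormal{subject to} & Ax\in\cC,\quad x\in\cX.
\end{array}\tag{QP}
\end{equation}
Here $P\in\reals^{d\times d}$ is symmetric positive semidefinite, $A\in\reals^{m\times d}$, and $\cC\subseteq\reals^m$ and $\cX\subseteq\reals^d$ are nonempty polyhedra, for example boxes.

Baicev et al.~\cite{BPMS} build a GPU solver for~\eqref{qp} on \emph{linear-system-free ADMM}, a version of the alternating direction method of multipliers whose primal update is a single projected gradient step.
Their main theorem is that the fixed-point residual of this method is sharp on bounded sets, so that restarted Halpern iteration converges linearly~\cite[Theorems~3.2 and~3.3]{BPMS}.
A companion theorem shows that, on an infeasible problem, the residual converges to a certificate~\cite[Theorem~3.4 and Proposition~3.1]{BPMS}.
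Both proofs leave their hardest steps to outside results.

\paragraph{Error bounds.}
The proof of sharpness in~\cite{BPMS} is brief because it cites Robinson's theorem on polyhedral multifunctions~\cite{Rob}.
The usual proof of that theorem has three parts.
One splits the graph of the map into polyhedra.
On those that contain a zero, one applies Hoffman's bound for linear inequalities~\cite{Hof}.
On the others, one bounds the residual away from zero, using that linear images of polyhedra are closed.

\paragraph{Existence and limits.}
The analysis of infeasible problems in~\cite[Appendix~E]{BPMS} first computes the whole range of the residual, from the calculus of polyhedra and the Frank--Wolfe theorem~\cite{FW}.
It then verifies a formula for the smallest element of this range with the bipolar theorem, and obtains convergence from two theorems of Park and Ryu~\cite{PR}.

\medskip
None of these results is needed.
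Besides linear algebra and compactness, we assume only the basic properties of the projection onto a closed convex set.
The paper makes two contributions.
\begin{itemize}
\item \emph{Sharpness from linear equations.}
Lemma~\ref{lem:error} proves the error bound in two paragraphs.
It never describes the regions on which the map is affine, so no system of inequalities appears.
The main theorem follows as Theorems~\ref{thm:sharp} and~\ref{thm:restart}.
\item \emph{Certificates from one ray.}
The same lemma shows that the smallest residual is attained, and the residual is then constant along a ray.
We read all properties of the certificates off the optimality conditions on this ray (Theorem~\ref{thm:displacement}).
The ray also gives convergence under every restart rule (Proposition~\ref{prop:candidates}), whereas~\cite{BPMS} treats the iteration without restarts.
\end{itemize}
As in the theorems of~\cite{BPMS}, the step size is fixed.
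We do not revisit the closed-form constants and lower bounds for special problem classes in~\cite[Appendix~D]{BPMS}.

\subsection{Related work}

\paragraph{Error bounds for piecewise affine maps.}
The conclusion of Lemma~\ref{lem:error} is known: it combines Robinson's bound for single-valued maps with the closedness of their range.
The closest proofs we know are those of van Treek et al.~\cite[Theorem~4]{TPVZ}, who work with a polyhedral subdivision, and Dolgopolik~\cite[Theorems~4 and~5]{Dol}, who works with a min--max representation.
Both invoke Hoffman's bound on each piece that contains a zero.
Our proof combines two classical ideas.
The compact set in it comes from Ekeland's variational principle~\cite{Eke}, which underlies the treatment of Hoffman's bound by Az\'e and Corvellec~\cite{AC} and Ioffe~\cite[Theorem~7.26]{Iof}.
Moving so that the residual shrinks along a straight line is the idea of Katzenelson's algorithm for piecewise linear equations~\cite{Kat}.
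We apply it to all active pieces at once, and have not seen the resulting proof elsewhere.

\paragraph{Halpern iteration and restarts.}
The rate of Halpern iteration is due to Lieder~\cite{Lie}, and we reproduce a potential argument in the style of Diakonikolas~\cite{Dia}.
The passage from sharpness to a linear rate is that of Lu and Yang~\cite{LY}.
Lu, Peng, and Yang~\cite{LPY} combine it with Robinson's theorem for another splitting of~\eqref{qp}.
Nonexpansiveness comes from the proximal point view of primal--dual methods~\cite{HY}, as in~\cite{BPMS}.
These steps are not new, and we include them to make the proof complete.

\paragraph{Infeasibility detection.}
Pazy~\cite{Paz} shows that the closure of the range of the residual of a nonexpansive map on a Hilbert space is convex.
Kohlberg~\cite{Koh} shows that a nonexpansive piecewise affine map has an invariant half-line.
That an attained minimal displacement generates such a half-line is also known; see~\cite[Lemma~2]{ADLL} and~\cite[Fact~3.8]{JMV}.
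The link to certificates is established for ADMM in~\cite{BGSB,Ban} and for the primal--dual hybrid gradient method in~\cite{ADLL,JMV}.
Closest to our computation is that of Jiang et al.~\cite[Proposition~4.2]{JMV}, who divide the update by the iteration count and pass to the limit.
Working exactly on the ray keeps the constant terms as well, and these identify the minimal residuals.

\paragraph{Outline.}
Section~\ref{sec:method} recalls the method.
Section~\ref{sec:analysis} proves the main theorem and states the results on infeasible problems, which Appendix~\ref{app} proves.

\section{Linear-system-free ADMM}\label{sec:method}

For a closed convex set $\cK$, let $\cN_\cK(p)$ be the normal cone at $p$, which is empty if $p\notin\cK$.
For $H\succ0$, let $\|x\|_H=(x^THx)^{1/2}$, and let $\Pi_\cK^H$ be the projection in this norm, with $\Pi_\cK=\Pi_\cK^I$.
The projection is continuous, and $p=\Pi_\cK^H(x)$ if and only if $H(x-p)\in\cN_\cK(p)$.

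\subsection{Relaxation and Halpern iteration}

Fix $\rho>0$, $\alpha\in(0,2]$, and a symmetric matrix $R$ with
\begin{equation*}
W=R-P-\rho A^TA\succ0.
\end{equation*}
This is the standing assumption of the analysis in~\cite{BPMS}.
One step of the method is $\opF(x,v)=(x^+,Ax^++\rho^{-1}y^+)$, where
\begin{equation}\label{eq:step}
\begin{aligned}
z&=\Pi_\cC(v),\qquad y^+=\rho(v-z),\\
x^+&=\Pi_\cX^R\Big(x-R^{-1}\big[Px+q+A^T\big(y^++\rho(Ax-z)\big)\big]\Big).
\end{aligned}
\end{equation}
Distances are measured in the norm of $\opW=\diag(W,\rho I)$.
We write
\begin{equation*}
\opG=\opF-I,\qquad \opT=I+\alpha\opG,\qquad \cS^\star=\{s\mid \opG s=0\}
\end{equation*}
for the residual, the relaxed step, and the set of fixed points.
The \emph{plain iteration} is $s^{k+1}=\opT s^k$, and \emph{Halpern iteration} with anchor $s^0$ is
\begin{equation}\label{eq:halpern}
s^{k+1}=\frac{k+1}{k+2}\,\opT s^k+\frac1{k+2}\,s^0.
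\end{equation}
In \emph{restarted Halpern iteration}, outer iteration $n$ runs~\eqref{eq:halpern} from the anchor $s^{n,0}$ and produces iterates $s^{n,k}$.
When a restart rule stops it, at an index $k_n$, the next anchor is $s^{n+1,0}=\opF s^{n,k_n}$.

\subsection{Primal--dual form}

Following~\cite{BPMS}, substitute $v=Ax+\rho^{-1}y$.
This invertible linear change of coordinates preserves the three iterations.
It turns the step into $\opF(x,y)=(x^+,y^+)$, and the quadratic form of $\opW$ into that of
\begin{equation*}
\opM=\begin{bmatrix}R-P&A^T\\ A&\rho^{-1}I\end{bmatrix}\succ0.
\end{equation*}
From now on $s=(x,y)$, and $\ip{\cdot}{\cdot}$, $\|\cdot\|$, and $\dist$ refer to $\opM$.
They equal the corresponding $\opW$-quantities in~\cite{BPMS}.
The Euclidean norm is $\|\cdot\|_2$.

Put $a=x^+-x$ and $b=y^+-y=\rho(Ax-z)$ in the optimality conditions of the two projections in~\eqref{eq:step}.
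They say that $\opG(x,y)=(a,b)$ if and only if
\begin{equation}\label{eq:inclusions}
\begin{aligned}
y+b&\in\cN_\cC(z), &\text{where}\quad z&=Ax-\rho^{-1}b,\\
w&\in\cN_\cX(x+a), &\text{where}\quad w&=-Ra-Px-q-A^T(y+2b).
\end{aligned}
\end{equation}
For $(a,b)=0$ these are the KKT conditions of~\eqref{qp}, so $\cS^\star$ is the set of KKT pairs.

\section{Convergence analysis}\label{sec:analysis}

The main theorem rests on two properties of $\opG$: it satisfies inequality~\eqref{eq:coco} below, and it is piecewise affine.
We take them in turn.

\subsection{Nonexpansiveness}

\begin{lemma}[Firm nonexpansiveness]\label{lem:firm}
For all $s$ and $\hat s$ and all $t>0$,
\begin{align}
\ip{\opG s-\opG\hat s}{s-\hat s}&\le-\|\opG s-\opG\hat s\|^2,\label{eq:coco}\\
\|(s+t\opG s)-(\hat s+t\opG\hat s)\|^2&\le\|s-\hat s\|^2-t(2-t)\|\opG s-\opG\hat s\|^2,\label{eq:averaged}\\
\|\opG(s+t\opG s)\|^2&\le\|\opG s\|^2-(2/t-1)\|\opG(s+t\opG s)-\opG s\|^2.\label{eq:descent}
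\end{align}
In particular, $\opF$ and $\opT$ are nonexpansive, and $\|\opG\opF s\|\le\|\opG s\|$.
\end{lemma}

\begin{proof}
The definitions of $z$ and $w$ in~\eqref{eq:inclusions} give
$-\opM\opG s=(Px^++q+A^Ty^++w,\ z-Ax^+)$.
Let $\Delta$ denote the difference between the values at $s$ and at $\hat s$.
When we multiply by $\Delta\opF=(\Delta x^+,\Delta y^+)$, the terms with $A$ cancel, and
\begin{equation*}
-\ip{\Delta\opG}{\Delta\opF}=(\Delta x^+)^TP\Delta x^++(\Delta x^+)^T\Delta w+(\Delta y^+)^T\Delta z\ge0,
\end{equation*}
because $P\succeq0$, $w\in\cN_\cX(x^+)$, and $y^+\in\cN_\cC(z)$.
Since $\Delta\opF=\Delta s+\Delta\opG$, this is~\eqref{eq:coco}.
Expanding the square gives~\eqref{eq:averaged}.
Setting $\hat s=s+t\opG s$ there and dividing by $t^2$ gives~\eqref{eq:descent}.
\end{proof}

\begin{lemma}[Halpern iteration]\label{lem:halpern}
Let $g^k=\opT s^k-s^k$ along~\eqref{eq:halpern}.
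For every $k\ge0$ and every point $p$,
\begin{equation}\label{eq:halpern-bounds}
k\|g^k\|^2\le2\ip{g^k}{s^k-s^0},
\qquad
\|s^k-p\|\le\|s^0-p\|+(k/2)\|\opT p-p\|.
\end{equation}
If $\cS^\star\ne\emptyset$, then $\|g^k\|\le2\dist(s^0,\cS^\star)/(k+1)$.
\end{lemma}

\begin{proof}
Let $E_k=k\|g^k\|^2-2\ip{g^k}{s^k-s^0}$.
By~\eqref{eq:halpern},
\begin{equation*}
s^{k+1}-s^k=g^k-\frac{s^{k+1}-s^0}{k+1}=\frac{(k+1)g^k-(s^k-s^0)}{k+2}.
\end{equation*}
Expand $\|\opT s^{k+1}-\opT s^k\|^2\le\|s^{k+1}-s^k\|^2$, and pair the first of these expressions with $g^{k+1}$ and the second with $g^k$:
\begin{equation*}
0\ge\|g^{k+1}-g^k\|^2+2\ip{g^{k+1}-g^k}{s^{k+1}-s^k}=\frac{E_{k+1}}{k+1}-\frac{E_k}{k+2}.
\end{equation*}
As $E_0=0$, the first bound in~\eqref{eq:halpern-bounds} follows.
The second follows by induction from
\begin{equation*}
(k+2)\|s^{k+1}-p\|\le(k+1)\big(\|s^k-p\|+\|\opT p-p\|\big)+\|s^0-p\|.
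\end{equation*}
For $p\in\cS^\star$, nonexpansiveness gives $\|g^k\|^2\le2\ip{g^k}{p-s^k}$.
Adding the first bound gives $(k+1)\|g^k\|^2\le2\ip{g^k}{p-s^0}\le2\|g^k\|\,\|p-s^0\|$, which is the last claim.
\end{proof}

\subsection{Sharpness and linear convergence}

Call a map \emph{piecewise affine} if it is continuous and there are finitely many affine maps, its \emph{pieces}, such that at each point it agrees with at least one of them.
Those that agree with it at a point are \emph{active} there.
Linear combinations and compositions of such maps are again piecewise affine.

The projection onto a polyhedron is piecewise affine.
Indeed, let $p$ be the projection of $x$, and turn the constraints that are tight at $p$ into equations.
Near $p$, the resulting affine set lies in the polyhedron, so $p$ is also the projection of $x$ onto this affine set.
There are finitely many such sets.
By~\eqref{eq:step}, the residual $\opG$ is therefore piecewise affine.

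The next lemma is the core of the paper.
It does not assume that a zero exists.

\begin{lemma}[Error bound]\label{lem:error}
Let $G$ be a piecewise affine map between finite-dimensional normed spaces.
There are $\gamma,\kappa>0$ such that every $s$ with $\|Gs\|<\gamma$ lies within distance $\kappa\|Gs\|$ of a zero of $G$.
\end{lemma}

\begin{proof}
Let $L_1,\dots,L_N$ be the pieces.
For a nonempty set $J$ of indices, stack them into the affine map $L_J=(L_i)_{i\in J}$, with $\|L_Ju\|=\max_{i\in J}\|L_iu\|$.
If $L_J$ has no zero, its range is an affine subspace that misses the origin, so $\|L_Ju\|$ is bounded away from $0$.
If $L_J$ has a zero, then $u-B_J^\dagger L_Ju$ is a zero for every $u$, where $B_J^\dagger$ is the pseudoinverse of the linear part of $L_J$.
There are finitely many $J$, so some $\gamma,\kappa>0$ satisfy, for all $J$ and $u$,
\begin{equation}\label{eq:linear}
\|L_Ju\|<\gamma
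\quad\Longrightarrow\quad
L_Jp=0\ \text{ for some $p$ with }\ \|p-u\|\le\kappa\|L_Ju\|.
\end{equation}

Now suppose $\|Gs\|<\gamma$, and let $u$ minimize $\|Gu\|$ over the compact set
\begin{equation*}
\cK=\{u\mid \|u-s\|+\kappa\|Gu\|\le\kappa\|Gs\|\},
\end{equation*}
which contains $s$.
Let $J$ index all the pieces active at $u$.
Then $\|L_Ju\|=\|Gu\|<\gamma$, so~\eqref{eq:linear} supplies a point $p$.
At $u_t=u+t(p-u)$, every piece in $J$ takes the same value $(1-t)Gu$.
By continuity, the other pieces remain inactive for small $t\in(0,1)$, so
\begin{equation*}
Gu_t=(1-t)Gu,\qquad \|u_t-u\|\le t\kappa\|Gu\|.
\end{equation*}
By the triangle inequality $u_t\in\cK$, so minimality forces $Gu=0$.
Finally, $\|u-s\|\le\kappa\|Gs\|$ because $u\in\cK$.
\end{proof}

\begin{theorem}[Sharpness, {\cite[Theorem~3.3]{BPMS}}]\label{thm:sharp}
If $\cS^\star\ne\emptyset$, then every bounded set $\cB$ admits $\eta>0$ with
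\begin{equation*}
\|\opT s-s\|\ge\eta\dist(s,\cS^\star)\qquad\text{for all }s\in\cB.
\end{equation*}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:error} to $G=\opT-I$, and let $D>0$ bound $\dist(\cdot,\cS^\star)$ on $\cB$.
For $s\in\cB$, this distance is at most $\kappa\|Gs\|$ if $\|Gs\|<\gamma$, and at most $(D/\gamma)\|Gs\|$ otherwise.
Take $\eta=\min\{1/\kappa,\gamma/D\}$.
\end{proof}

\begin{theorem}[Linear convergence, {\cite[Theorem~3.2]{BPMS}}]\label{thm:restart}
Let $s^\star\in\cS^\star$, and let $\eta>0$ be any constant for which Theorem~\ref{thm:sharp} holds on $\cB_0=\{s\mid\|s-s^\star\|\le\|s^{0,0}-s^\star\|\}$.
For $\beta\in(0,1)$, put $k^\star=\lceil2/(\eta\beta)\rceil$ and $d_n=\dist(s^{n,0},\cS^\star)$.
\begin{enumerate}
\item[$(i)$] If restarts occur after $k^\star$ inner iterations, then $d_n\le\beta^nd_0$ for all $n$.
\item[$(ii)$] If restarts occur at the first $k$ with $\|\opT s^{n,k}-s^{n,k}\|\le\beta\|\opT s^{n,0}-s^{n,0}\|$, then no outer iteration has more than $k^\star$ inner iterations, and $d_n\le\beta^{n+1}k^\star d_0$ for all $n$.
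\end{enumerate}
For $\varepsilon\in(0,1/e]$, both rules achieve $d_n\le\varepsilon d_0$ after $O\big(\eta^{-1}\log(1/(\eta\varepsilon))\big)$ evaluations of $\opT$, where the implied constant depends on $\beta$ alone.
\end{theorem}

\begin{proof}
Let $\omega_{n,k}=\|\opT s^{n,k}-s^{n,k}\|$.
All iterates lie in $\cB_0$, by~\eqref{eq:halpern-bounds} with $p=s^\star$ and the nonexpansiveness of $\opF$.
Sharpness and Lemmas~\ref{lem:firm} and~\ref{lem:halpern} therefore give
\begin{equation*}
\eta d_n\le\omega_{n,0},\qquad
\omega_{n+1,0}\le\omega_{n,k_n},\qquad
\omega_{n,k}\le\frac{2d_n}{k+1}.
\end{equation*}
In particular, $\omega_{n,k}\le\beta\eta d_n\le\beta\omega_{n,0}$ once $k+1\ge k^\star$.
Under rule~$(i)$, this gives $\eta d_{n+1}\le\beta\eta d_n$.
Under rule~$(ii)$, it gives $k_n+1\le k^\star$, and the rule itself gives $\eta d_n\le\beta^n\omega_{0,0}\le2\beta^nd_0\le\eta\beta^{n+1}k^\star d_0$.

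For the last claim we may assume $d_0>0$, so that $\eta\le2$.
Both rules then give $d_n\le(2/\eta)\beta^nd_0$, so $\lceil\log(2/(\eta\varepsilon))/\log(1/\beta)\rceil$ outer iterations of at most $k^\star+1$ evaluations suffice.
This count has the stated order because $\eta\le2$ and $\eta\varepsilon\le2/e<1$.
\end{proof}

This completes the proof of the main theorem.

\subsection{Infeasibility detection}

For a nonempty polyhedron $\cK$, let $S_\cK(c)=\sup_{p\in\cK}c^Tp$ be its support function.
The barrier cone $\barc\cK$ is the set where $S_\cK$ is finite, and the recession cone $\rec\cK$ consists of the vectors $e$ for which $\cK$ contains some ray $\{p+te\mid t\ge0\}$.
Directly from the definitions, $\barc\cK$ contains every normal cone of $\cK$, and $c^Te\le0$ for $c\in\barc\cK$ and $e\in\rec\cK$.
Define
\begin{align*}
\cG_\mathrm{p}&=\{Ax-z\mid x\in\cX,\ z\in\cC\},\\
\cG_\mathrm{d}&=\{Px+q+A^Ty+w\mid x\in\reals^d,\ y\in\barc\cC,\ w\in\barc\cX\}.
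\end{align*}
Problem~\eqref{qp} is \emph{primal infeasible} if $0\notin\cG_\mathrm{p}$, and \emph{dual infeasible} if $0\notin\cG_\mathrm{d}$.

\begin{theorem}[Minimal displacement, {\cite[Theorem~3.4]{BPMS}}]\label{thm:displacement}
The norm $\|\cdot\|_2$ has a unique minimizer $r_p^\star$ on $\cG_\mathrm{p}$, and $\|\cdot\|_{R^{-1}}$ has a unique minimizer $r_d^\star$ on $\cG_\mathrm{d}$.
The vector $\delta=(\delta x^\star,\delta y^\star)=(-R^{-1}r_d^\star,\ \rho r_p^\star)$ satisfies the following.
\begin{enumerate}
\item[$(a)$] $\delta x^\star\in\rec\cX$, $A\delta x^\star\in\rec\cC$, $P\delta x^\star=0$, and $q^T\delta x^\star=-\|\delta x^\star\|_R^2$.
\item[$(b)$] $\delta y^\star\in\barc\cC$, $-A^T\delta y^\star\in\barc\cX$, and $S_\cC(\delta y^\star)+S_\cX(-A^T\delta y^\star)=-\rho^{-1}\|\delta y^\star\|_2^2$.
\item[$(c)$] $(A\delta x^\star)^T\delta y^\star=0$ and $\|\delta\|^2=\|\delta x^\star\|_R^2+\rho^{-1}\|\delta y^\star\|_2^2$.
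\item[$(d)$] The range of $\opG$ is closed and convex, and $\delta$ is its only element of least norm.
\end{enumerate}
Consequently, primal infeasibility is equivalent to $\delta y^\star\ne0$, dual infeasibility to $\delta x^\star\ne0$, and the existence of a fixed point to $\delta=0$.
\end{theorem}

The two blocks of $\opG s$ at an iterate $s$ are the \emph{certificate candidates} of~\cite{BPMS}.
The next result is~\cite[Proposition~3.1]{BPMS}, with restarts now allowed.

\begin{proposition}[Convergence of the certificate candidates]\label{prop:candidates}
From any starting point, $\opG s$ converges to $\delta$ along
\begin{enumerate}
\item[$(a)$] the plain iteration, for $\alpha\in(0,2)$;
\item[$(b)$] Halpern iteration, for $\alpha\in(0,2]$, without restarts or with any restart rule.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The convergence theory of linear-system-free ADMM needs polyhedrality for one purpose, which is to make the residual a continuous selection of finitely many affine maps.
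Lemma~\ref{lem:error} turns this fact into sharpness when a solution exists, and into the attainment of the minimal displacement when none does.
Only Lemma~\ref{lem:firm} and the formulas of Theorem~\ref{thm:displacement} use the specific form of the step.
The other arguments apply to every firmly nonexpansive piecewise affine operator.

\appendix
\section{Proofs for infeasible problems}\label{app}

In this appendix, $\delta$ denotes an element of least norm in the range of $\opG$.
We first show that it exists, and then that it is the vector of Theorem~\ref{thm:displacement}.

\begin{lemma}[Invariant ray]\label{lem:ray}
The range of $\opG$ is closed and convex.
If $\delta=\opG\bar s$ has least norm in it, then for all $t\ge0$ and all $s$,
\begin{equation}\label{eq:ray}
\opG(\bar s+t\delta)=\delta,
\qquad
\|\opG s-\delta\|^2\le\|\opG s\|^2-\|\delta\|^2.
\end{equation}
\end{lemma}

\begin{proof}
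If $g$ is in the closure of the range, then $\opG-g$ takes arbitrarily small values, so it has a zero by Lemma~\ref{lem:error}.
The range is thus closed, and $\delta$ exists.

By~\eqref{eq:descent} and minimality, $\opG(\bar s+t\delta)=\delta$ for $0<t\le1$.
Repeating this from $\bar s+\delta$, $\bar s+2\delta$, and so on covers all $t\ge0$.
Now~\eqref{eq:coco} gives $\ip{\opG s-\delta}{s-\bar s-t\delta}\le0$.
Dividing by $t$ and letting $t\to\infty$ gives $\ip{\opG s}{\delta}\ge\|\delta\|^2$, which is the inequality in~\eqref{eq:ray}.

It also shows that $\delta=0$ whenever $0$ is a convex combination of values of $\opG$.
Every translate $\opG-g$ is piecewise affine and satisfies~\eqref{eq:coco}, so the same holds for it.
Hence every convex combination $g$ of values of $\opG$ is a value of $\opG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:displacement}]
Write $\delta=(a,b)$ and $\bar s=(x,y)$ for the vectors of Lemma~\ref{lem:ray}, so that~$(d)$ holds.
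Let $z$ and $w$ be as in~\eqref{eq:inclusions}.

\emph{Step 1: normals along a ray.}
If $\nu+tc\in\cN_\cK(p+te)$ for all $t\ge0$, then
\begin{equation}\label{eq:normal}
e\in\rec\cK,\qquad \nu^Te=c^Te=0,\qquad S_\cK(c)=c^Tp.
\end{equation}
Indeed, the ray $p+te$ lies in $\cK$.
For $t>0$, one can move from $p+te$ in both directions $\pm e$ within $\cK$, so $(\nu+tc)^Te=0$.
Hence $(\nu+tc)^T(p'-p)\le0$ for all $p'\in\cK$, and letting $t\to\infty$ gives $c^Tp'\le c^Tp$.

\emph{Step 2: the identities.}
At the point $\bar s+t\delta$, the conditions~\eqref{eq:inclusions} read
\begin{equation}\label{eq:ray-inclusions}
y+b+tb\in\cN_\cC(z+tAa),
\qquad
w-t(Pa+A^Tb)\in\cN_\cX(x+a+ta).
\end{equation}
By~\eqref{eq:normal}, the first inclusion gives
\begin{equation*}
Aa\in\rec\cC,\qquad y^TAa=b^TAa=0,\qquad S_\cC(b)=b^Tz.
\end{equation*}
The second gives $a^TPa=-b^TAa=0$, so $Pa=0$, and then
\begin{equation*}
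a\in\rec\cX,\qquad w^Ta=0,\qquad S_\cX(-A^Tb)=-b^TAx.
\end{equation*}
Substituting the definitions of $w$ and $z$, we obtain
\begin{equation*}
0=w^Ta=-\|a\|_R^2-q^Ta,
\qquad
S_\cC(b)+S_\cX(-A^Tb)=b^T(z-Ax)=-\rho^{-1}\|b\|_2^2.
\end{equation*}
This proves parts~$(a)$ and~$(b)$ for $\delta$.
Part~$(c)$ follows from $Pa=0$, $b^TAa=0$, and the formula for $\opM$.

\emph{Step 3: the minimal residuals.}
By~\eqref{eq:ray-inclusions} at $t=0$ and $t=1$,
\begin{equation*}
\rho^{-1}b=A(x+a)-(z+Aa)\in\cG_\mathrm{p},
\qquad
-Ra=Px+q+A^T(y+2b)+w\in\cG_\mathrm{d}.
\end{equation*}
By Step~2,
\begin{align*}
-b^Tr&\le S_\cC(b)+S_\cX(-A^Tb)=-\rho^{-1}\|b\|_2^2&&\text{for all }r\in\cG_\mathrm{p},\\
a^Tr&\le q^Ta=-\|a\|_R^2&&\text{for all }r\in\cG_\mathrm{d}.
\end{align*}
Each line says that $\bar r^TH(r-\bar r)\ge0$, with $(\bar r,H)=(\rho^{-1}b,I)$ in the first and $(\bar r,H)=(-Ra,R^{-1})$ in the second.
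Hence $\|r\|_H^2\ge\|\bar r\|_H^2+\|r-\bar r\|_H^2$, and the unique minimizers are $r_p^\star=\rho^{-1}b$ and $r_d^\star=-Ra$.
The three equivalences follow, since a set contains $0$ exactly when its element of least norm is $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:candidates}]
Let $h(s)$ be the distance from $s$ to the ray $\{\bar s+t\delta\mid t\ge0\}$.
For $t>0$, the map $I+t\opG$ sends this ray into itself.
Taking for $\hat s$ in~\eqref{eq:averaged} the point of the ray nearest to $s$ gives
\begin{equation}\label{eq:fejer}
h(s+t\opG s)^2\le h(s)^2-t(2-t)\|\opG s-\delta\|^2.
\end{equation}
With $t=\alpha<2$, the terms $\|\opG s^k-\delta\|^2$ of the plain iteration are summable, which proves~$(a)$.

For~$(b)$, by~\eqref{eq:ray} it suffices to show that $\limsup\|\opG s\|\le\|\delta\|$ along the iterates.
The bounds~\eqref{eq:halpern-bounds} give $k\|g^k\|\le2\|s^k-s^0\|\le k\|\opT p-p\|+4\|s^0-p\|$, that is,
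\begin{equation}\label{eq:compare}
\|\opG s^{n,k}\|\le\|\opG p\|+\frac{4\|s^{n,0}-p\|}{\alpha k}
\qquad\text{for all $p$ and all $k\ge1$}.
\end{equation}
If there are finitely many restarts, take $p=\bar s$ in the last outer iteration.

Suppose there are infinitely many.
The function $h$ is convex and $h(\opT s)\le h(s)$ by~\eqref{eq:fejer}, so $h(s^{n,k})\le h(s^{n,0})$ by induction on $k$.
Then~\eqref{eq:fejer} with $t=1$ gives
\begin{equation*}
h(s^{n+1,0})^2\le h(s^{n,0})^2-\|\opG s^{n,k_n}-\delta\|^2,
\end{equation*}
so $\opG s^{n,k_n}\to\delta$.
Finally,~\eqref{eq:compare} with $p$ equal to the anchor and Lemma~\ref{lem:firm} give $\|\opG s^{n+1,k}\|\le\|\opG s^{n+1,0}\|\le\|\opG s^{n,k_n}\|$ for every $k$, and the right-hand side tends to $\|\delta\|$.
\end{proof}

\end{document}
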